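\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}

\title{A Classical Bellman Equation on the Space of Random Variables for Nondifferentiable Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bensoussan, Graber and Yam solved the second order Bellman equation of mean field type control, on the Hilbert space of square integrable random variables, for costs with H\"older continuous second derivatives. We show that in their model (quadratic cost of the drift, constant and possibly singular diffusion matrix) the costs need not be differentiable at all. It suffices that they be law invariant, continuous, of quadratic growth, and either convex or semiconvex with a short enough horizon. Before the terminal time, and at every random variable, the value function then has continuous first derivatives. It also has a second order expansion, with a locally H\"older continuous coefficient, in every conditionally centered and conditionally sub-Gaussian direction in the range of the diffusion matrix. It is the unique law invariant classical solution of the Bellman equation with the natural growth. Examples show that second derivatives may fail to exist in other directions, and that the gain of regularity is smaller than in Schauder theory even for nondegenerate noise.
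\end{abstract}

\maketitle

\section{INTRODUCTION}
We ask in this paper how much smoothness the Bellman equation of mean field type control requires from the costs. The setting is that of Bensoussan, Graber and Yam \cite{BGY}, who follow the lifting idea of Lions and take as state space the Hilbert space $\cH$ of square integrable random variables. A drift $v$ is bought at the rate $\frac{\lambda}{2}\|v\|^2$, and the state is disturbed by a Wiener process multiplied by an arbitrary constant matrix $\sigma$. There are a running cost $F$ and a terminal cost $F_T$. The main result of \cite{BGY} is that the value function satisfies
\begin{equation}\label{bellman}
\frac{\partial V}{\partial t}+\frac12((D_X^2V(X,t)\sigma N,\sigma N))-\frac{1}{2\lambda}\|D_XV(X,t)\|^2+F=0,\qquad V(X,T)=F_T(X),
\end{equation}
where $N$ is a standard Gaussian vector independent of $X$. Two kinds of hypotheses are used. The costs are semiconvex (quasi-convex, in the terminology of \cite{BGY}), with constants that are small relative to $\lambda$ and the horizon. They also have bounded second derivatives which are H\"older continuous in operator norm.

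Gangbo and M\'esz\'aros \cite{GM} showed that the second hypothesis is severe. For instance, it excludes $X\mapsto\E\varphi(X)$ for every nonzero $\varphi\in C_c^\infty$. Other notions of derivative avoid this difficulty, and classical solutions of Bellman and master equations are constructed with them in \cite{BGY2,BTY,CDLL,CCD} and recently in \cite{Huang}. Without convexity, Cardaliaguet and Souganidis \cite{CS} obtain regularity on an open dense set, for smooth data and nondegenerate noise. All these works start from differentiable costs. For costs which are merely Lipschitz or H\"older continuous, the equation is usually understood in a viscosity sense; see \cite{PW,ZTZ} and the references there. Yet many convex costs of interest are not differentiable. Examples are the standard deviation, the average value at risk and the mean distance between two independent individuals.

Equation \eqref{bellman} uses the second derivative in the single direction $\sigma N$. One may therefore ask whether the problem creates this derivative by itself, so that only the first kind of hypothesis is needed. Parabolic regularity does not settle the matter. Independent noise does not smooth functionals of the law: it leaves $|\E X|$ unchanged, even when $\sigma$ is invertible. Moreover, the usual reduction to a finite dimensional equation has the derivative of $F$ as its source term.

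The answer is nevertheless positive. Suppose that the costs are law invariant, continuous and of quadratic growth, and satisfy the semiconvexity condition \eqref{A2}--\eqref{A3}. For convex costs this condition holds on every horizon. The running cost may depend continuously on time. We prove in Theorem \ref{second} that, at every $X$ and every $t<T$,
\[
V(X+\epsilon\sigma\xi,t)=V(X,t)+\frac{\epsilon^2}{2}\,\E[\Gamma(X,t)\xi\cdot\xi]+O(|\epsilon|^{2+1/7})
\]
for all $\xi$ which, given $X$, are centered and uniformly sub-Gaussian. The random matrix $\Gamma(X,t)$ is a locally H\"older continuous function of $(X,t)$ with values in $L^1$. It extends the coefficient $\sigma^*D_x\partial_mV\sigma$ from laws with smooth positive densities to all laws. In Theorem \ref{main} we deduce that $V$ is a classical solution of \eqref{bellman}, and the only law invariant one with the natural growth. To our knowledge, classical solvability at every law was not known for such costs, even when $\sigma$ is invertible.

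The expansion can fail if the perturbation is not centered or leaves the range of $\sigma$. We do not know the best exponent in the remainder, but we show that it cannot exceed $2+2/5$. By contrast, Schauder theory for a uniformly parabolic equation on $\R^n$ with a Lipschitz source gives every exponent below $3$.

The proof combines an effect of the control with an effect of the noise. The control makes $V$ semiconcave with a H\"older modulus, and together with semiconvexity this gives $V(\cdot,t)\in C^{1,1/2}_{\rm loc}$. This is a classical mechanism, for which we refer to \cite{CaSi}. The noise hides centered perturbations: after a time $s$, a perturbation of size $\epsilon$ has moved the law of the state by only $\epsilon^2/\sqrt s$. This is the moment matching phenomenon of Chen and Niles-Weed \cite{CNW}. A first order expansion of $V$ at a slightly later time thus becomes a second order expansion at the initial time. To control the errors we freeze the drift on a short interval, as Fournier and Printems \cite{FP} do in their study of densities, and we compare dyadic scales, as in the Campanato approach to Schauder estimates.

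The next section fixes the formalism. The proofs of the preparatory statements of Sections \ref{sec:formalism}--\ref{sec:first} are collected in the appendices.

\section{FORMALISM}\label{sec:formalism}
\subsection{LAW INVARIANT FUNCTIONALS}
Let $(\Omega,\mathcal A,\mathbb P)$ be a probability space on which every countable family of random variables admits an independent uniform variable. This is arranged by taking a product with uncountably many copies of $[0,1]$. It allows us to realize any conditional law given any random variable. We set $\cH=L^2(\Omega,\mathcal A,\mathbb P;\R^n)$, with inner product $((\cdot,\cdot))$ and norm $\|\cdot\|$. The law of $X$ is $\cL_X\in\mathcal P_2(\R^n)$, and $W_2$ is the Wasserstein distance.

A functional $G$ on $\cH$ is \emph{law invariant} if $G(X)$ depends only on $\cL_X$. It is \emph{$c$-semiconvex} if $G+\frac c2\|\cdot\|^2$ is convex. The following facts are known; see \cite{CD} for the first, which is due to Lions, and \cite{FS} for the second in the context of risk measures.

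\begin{lem}\label{basic}
Let $G$ be continuous and law invariant.
\begin{enumerate}
\item[(i)] If $G$ is G\^ateaux differentiable, then for each $m\in\mathcal P_2(\R^n)$ there is $\partial_mG(m)\in L^2(m;\R^n)$ such that $D_XG(X)=\partial_mG(\cL_X)(X)$ for all $X$.
\item[(ii)] If $G$ is $c$-semiconvex and $\bar Y$ is a conditional expectation of $Y$, then $G(Y)\ge G(\bar Y)-\frac c2\|Y-\bar Y\|^2$.
\item[(iii)] If $G$ is $c$-semiconvex and $|G(X)|\le c(1+\|X\|^2)$, then
\[
|G(X)-G(Y)|\le C(1+\|X\|+\|Y\|)\|X-Y\|,
\]
where $C$ depends only on $c$.
\end{enumerate}
\end{lem}
\begin{proof} See Appendix \ref{appA}. \end{proof}

As in \cite{BGY}, the second order G\^ateaux derivative in a direction $Z$ is defined by an expansion:
\begin{equation}\label{defsecond}
((D_X^2G(X)Z,Z)):=\lim_{\epsilon\to0}\frac{2}{\epsilon^2}\big[G(X+\epsilon Z)-G(X)-\epsilon((D_XG(X),Z))\big].
\end{equation}
We use this notation for each $Z$ for which the limit exists. If $\E[Z|X]=0$, the linear term vanishes by Lemma \ref{basic}(i).

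\subsection{NOISE DIRECTIONS}
For $X\in\cH$ we set
\[
\cN(X)=\big\{\xi\in\cH:\ \E[\xi|X]=0,\ \ \E[\exp(|\xi|^2)|X]\le2\ \text{ a.s.}\big\}.
\]
This set contains a positive multiple of every bounded $\xi$ with $\E[\xi|X]=0$, and of every centered Gaussian vector independent of $X$. Its elements satisfy $\E[|\xi|^2|X]\le1$. The next lemma is a conditional and uniform version of an estimate from \cite{CNW}.

\begin{lem}\label{coupling}
Let $\xi\in\cN(X)$, $\Sigma=\E[\xi\xi^*|X]$ and $\rho>0$. Let $N$ be a standard Gaussian vector independent of $(X,\xi)$. There is a standard Gaussian vector $N'$, independent of $X$, such that
\[
\|N+\rho\xi-N'\|\le C\rho^2,\qquad \Big\|N+\rho\xi-N'-\frac{\rho^2}{2}\Sigma N'\Big\|\le C\rho^3,
\]
where $C$ depends only on $n$.
\end{lem}
\begin{proof} See Appendix \ref{appA}. \end{proof}

\section{THE CONTROL PROBLEM}\label{sec:control}
\subsection{SETTING AND ASSUMPTIONS}
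Let $w$ be an $n$-dimensional Wiener process with respect to a filtration $\cF^s$ such that $\cF^0$ is atomless. Let $\cH_s$ be the subspace of $\cF^s$-measurable elements of $\cH$. We fix $\lambda>0$ and an arbitrary $n\times n$ matrix $\sigma$. A control on $[t,T]$ is an element $v\in L^2(t,T;\cH)$ with $v(s)\in\cH_s$ for a.e.~$s$. We write $\|v\|_{L^2}$ for its norm. For $X\in\cH_t$, the state, the cost and the value function are
\begin{gather*}
X(s)=X+\int_t^sv(r)\,dr+\sigma(w(s)-w(t)),\\
J_{X,t}(v)=\int_t^T\Big[\frac\lambda2\|v(s)\|^2+F(X(s),s)\Big]ds+F_T(X(T)),\qquad V(X,t)=\inf_vJ_{X,t}(v).
\end{gather*}
The functionals $F:\cH\times[0,T]\to\R$ and $F_T:\cH\to\R$ are subject to three assumptions, with constants $c,c',c_T'\ge0$:
\begin{gather}
F\text{ and }F_T\text{ are continuous and law invariant, and }|F(X,s)|,\,|F_T(X)|\le c(1+\|X\|^2);\label{A1}\\
F(\cdot,s)\text{ is }c'\text{-semiconvex for every }s,\text{ and }F_T\text{ is }c_T'\text{-semiconvex};\label{A2}\\
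\lambda_T:=\lambda-c_T'T-c'\frac{T^2}{2}>0.\label{A3}
\end{gather}
Condition \eqref{A3} is the smallness condition of \cite{BGY}. It is printed there with $c'$ and $c_T'$ exchanged, but the estimates of that paper lead to the present form.

The examples in the introduction are convex, so they are allowed on any horizon. So is $\E f(X)$, for any convex $f$ of quadratic growth. A semiconvex example is $-W_2^2(\cL_X,\mu)$ for a fixed $\mu\in\mathcal P_2(\R^n)$.

From now on, $C$ denotes constants which depend only on the data of the problem. The letter $K$ is used in estimates which concern states of norm at most $R$ and times at most $T-\tau$, for arbitrary $R,\tau>0$. It denotes constants which may also depend on $R$ and $\tau$.

\subsection{CONVEXITY AND OPTIMALITY PRINCIPLE}
Let $\cW^s_{X,t}$ be the $\sigma$-field generated by $X$ and by $w(r)-w(t)$, $t\le r\le s$. In \cite{BGY} the controls are adapted to this smaller filtration. The two choices give the same value.

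\begin{prop}\label{exist}
Assume \eqref{A1}--\eqref{A3}. For $X\in\cH_t$ there is a unique optimal control $u$. It is adapted to $\cW^s_{X,t}$, and $\|u\|_{L^2}\le C(1+\|X\|)$. The value $V(X,t)$ depends only on $(\cL_X,t)$, so that $V$ extends to a law invariant function on $\cH\times[0,T]$. This function is continuous, it is $C$-semiconvex in $X$, and $|V(X,t)|\le C(1+\|X\|^2)$.
\end{prop}
\begin{proof} See Appendix \ref{appB}. \end{proof}

The controls before and after a time $t+h\le T$ can be chosen independently of each other. Hence
\begin{equation}\label{dpp}
V(X,t)=\min_v\Big\{\int_t^{t+h}\Big[\frac\lambda2\|v(s)\|^2+F(X(s),s)\Big]ds+V(X(t+h),t+h)\Big\},
\end{equation}
and the minimum is attained by $u$. Any finite family of random variables has an $\cF^0$-measurable copy. When proving a statement about joint laws, we may therefore suppose that the variables involved belong to $\cH_0$.

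\section{FIRST ORDER STUDY OF THE VALUE FUNCTION}\label{sec:first}
\subsection{THE GRADIENT}
\begin{prop}\label{grad}
Assume \eqref{A1}--\eqref{A3}. For $t<T$ the functional $V(\cdot,t)$ is Fr\'echet differentiable, and $\|D_XV(X,t)\|\le C(1+\|X\|)$. For $\|X\|,\|X'\|\le R$ and $t,t'\le T-\tau$,
\begin{gather}
|V(X',t)-V(X,t)-((D_XV(X,t),X'-X))|\le K\|X'-X\|^{3/2},\label{taylor}\\
\|D_XV(X',t')-D_XV(X,t)\|\le K\big(\|X'-X\|^{1/2}+|t'-t|^{1/4}\big).\label{holder}
\end{gather}
\end{prop}
\begin{proof} See Appendix \ref{appC}. \end{proof}

\subsection{THE VALUE ALONG A TRAJECTORY}
At this stage we know neither that $\partial V/\partial t$ exists nor that the second order term of \eqref{bellman} exists. Only their sum appears along a trajectory, and it can be read from \eqref{dpp}.

\begin{prop}\label{along}
Assume \eqref{A1}--\eqref{A3}. Let $X\in\cH_t$, and let $v$ be a control which is continuous with values in $\cH$. For $t\le t'<T$,
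\begin{equation}\label{identity}
V(X,t)=V(X(t'),t')+\int_t^{t'}\Big[\frac\lambda2\|v(s)\|^2+F(X(s),s)-\frac1{2\lambda}\|D_XV(X(s),s)+\lambda v(s)\|^2\Big]ds.
\end{equation}
\end{prop}
\begin{proof} See Appendix \ref{appC}. \end{proof}

\section{SECOND ORDER DERIVATIVE IN THE NOISE DIRECTIONS}
\subsection{STATEMENT}
\begin{theorem}\label{second}
Assume \eqref{A1}--\eqref{A3}. For every $m\in\mathcal P_2(\R^n)$ and $t<T$ there is a field $\Gamma(m,t)\in L^1(m)$ of symmetric $n\times n$ matrices with the following properties, in which $\Gamma(X,t)$ stands for $\Gamma(\cL_X,t)(X)$. Let $\|X\|,\|X'\|\le R$ and $t,t'\le T-\tau$. Then, for all $\xi\in\cN(X)$ and $|\epsilon|\le1$,
\begin{equation}\label{expansion}
\Big|V(X+\epsilon\sigma\xi,t)-V(X,t)-\frac{\epsilon^2}{2}\E[\Gamma(X,t)\xi\cdot\xi]\Big|\le K|\epsilon|^{2+1/7}.
\end{equation}
Moreover $\E|\Gamma(X,t)|\le K$ and
\begin{equation}\label{gammaholder}
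\E|\Gamma(X',t')-\Gamma(X,t)|\le K\big(\|X'-X\|+|t'-t|^{1/2}\big)^{1/10}.
\end{equation}
\end{theorem}

\subsection{AN ESTIMATE WITH TWO SCALES}
We first build an approximation of $\Gamma$ from the gradient at a later time. Put $\delta_0=\min(1,\tau/2)$ and $P=D_XV(X,t)$. For $0<\delta\le\delta_0$, let $\Gamma^\delta(X,t)$ be the symmetric part of the matrix
\begin{equation}\label{gammadelta}
\frac1{\sqrt\delta}\,\E\Big[\sigma^*D_XV\Big(X-\frac\delta\lambda P+\sqrt\delta\,\sigma N,\ t+\delta\Big)N^*\,\Big|\,X\Big],
\end{equation}
where $N$ is a standard Gaussian vector independent of $X$. By Lemma \ref{basic}(i), the integrand is a function of $(X,N)$ determined by $(\cL_X,t,\delta)$. Hence $\Gamma^\delta(X,t)$ is a function of $X$ determined by the same parameters, and it does not depend on the choice of $N$.

\begin{prop}\label{twoscale}
Assume \eqref{A1}--\eqref{A3}. Let $\|X\|\le R$, $t\le T-\tau$ and $\xi\in\cN(X)$. For $0<\epsilon\le1$ and $0<\delta\le\delta_0$,
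\begin{equation}\label{eq:twoscale}
\Big|V(X+\epsilon\sigma\xi,t)-V(X,t)-\frac{\epsilon^2}{2}\E[\Gamma^\delta(X,t)\xi\cdot\xi]\Big|\le K\big(\epsilon^3\delta^{-3/4}+\epsilon\delta+\epsilon^2\delta^{1/2}\big).
\end{equation}
\end{prop}
\begin{proof}
We may suppose that $X,\xi\in\cH_0$. We apply the same constant control $-P/\lambda$ to the initial states $X$ and $X+\epsilon\sigma\xi$. At time $t+s$, for $0\le s\le\delta$, the two states are
\[
Y_0(s)=X-\frac s\lambda P+\sigma(w(t+s)-w(t)),\qquad Y_\epsilon(s)=Y_0(s)+\epsilon\sigma\xi.
\]
For $r\in\{0,\epsilon\}$ let $a_r(s)=\|D_XV(Y_r(s),t+s)-P\|$. Subtracting the two identities \eqref{identity}, we obtain
\[
V(X+\epsilon\sigma\xi,t)-V(X,t)=I_1+I_2+I_3,
\]
where
\begin{gather*}
I_1=\int_0^\delta\big[F(Y_\epsilon(s),t+s)-F(Y_0(s),t+s)\big]ds,\qquad
I_2=-\frac1{2\lambda}\int_0^\delta\big[a_\epsilon(s)^2-a_0(s)^2\big]ds,\\
I_3=V(Y_\epsilon(\delta),t+\delta)-V(Y_0(\delta),t+\delta).
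\end{gather*}
All the states below have norm at most $K$, and all the times are at most $T-\tau/2$, so Proposition \ref{grad} applies to them. Since $\|Y_0(s)-X\|\le K\sqrt s$, estimate \eqref{holder} gives
\begin{equation}\label{azero}
a_0(s)\le Ks^{1/4}.
\end{equation}

Fix $s\in(0,\delta]$. We apply Lemma \ref{coupling} with $N=(w(t+s)-w(t))/\sqrt s$ and $\rho=\epsilon/\sqrt s$, and we set
\[
Y'=X-\frac s\lambda P+\sqrt s\,\sigma N'.
\]
The pair $(X,Y')$ has the same law as $(X,Y_0(s))$. We may thus replace $Y_0(s)$ by $Y'$ in the values of $F$ and $V$, and also in $a_0(s)$, by Lemma \ref{basic}(i). The benefit is that
\begin{equation}\label{close}
\|Y_\epsilon(s)-Y'\|=\sqrt s\,\|\sigma(N+\rho\xi-N')\|\le C\epsilon^2s^{-1/2}.
\end{equation}

\emph{The term $I_1$.} By \eqref{close} and Lemma \ref{basic}(iii), the integrand is at most $K\epsilon^2s^{-1/2}$ in absolute value. Hence $|I_1|\le K\epsilon^2\delta^{1/2}$.

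\emph{The term $I_2$.} By \eqref{close} and \eqref{holder}, we have $|a_\epsilon(s)-a_0(s)|\le K\epsilon s^{-1/4}$. With \eqref{azero} this yields
\[
|a_\epsilon^2-a_0^2|\le2a_0|a_\epsilon-a_0|+|a_\epsilon-a_0|^2\le K(\epsilon+\epsilon^2s^{-1/2}).
\]
Hence $|I_2|\le K(\epsilon\delta+\epsilon^2\delta^{1/2})$.

\emph{The term $I_3$.} We take $s=\delta$ and write $P'=D_XV(Y',t+\delta)$. By \eqref{taylor} and \eqref{close},
\[
|I_3-((P',Y_\epsilon(\delta)-Y'))|\le K\epsilon^3\delta^{-3/4}.
\]
The second estimate of Lemma \ref{coupling} gives
\[
Y_\epsilon(\delta)-Y'=\frac{\epsilon^2}{2\sqrt\delta}\,\sigma\Sigma N'+\Theta,\qquad\|\Theta\|\le C\epsilon^3\delta^{-1}.
\]
Given $X$, the variables $N$, $\xi$, $N'$ and $\Sigma N'$ are all centered. Therefore $\E[\Theta|X]=0$, and $((P,\Theta))=0$. It follows from \eqref{azero} that
\[
|((P',\Theta))|=|((P'-P,\Theta))|\le a_0(\delta)\|\Theta\|\le K\epsilon^3\delta^{-3/4}.
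\]
Finally, $\Sigma$ is symmetric and $\sigma(X)$-measurable. Using $N'$ in \eqref{gammadelta}, we find
\[
\frac1{\sqrt\delta}((P',\sigma\Sigma N'))=\E\tr\big(\Gamma^\delta(X,t)\Sigma\big)=\E[\Gamma^\delta(X,t)\xi\cdot\xi].
\]
Adding the three contributions gives \eqref{eq:twoscale}.
\end{proof}

The right hand side of \eqref{eq:twoscale} is $o(\epsilon^2)$ in the window $\epsilon^{4/3}\ll\delta\ll\epsilon$. The choice of the control $-P/\lambda$ is what opens this window. With the zero control we would lose \eqref{azero}, the term $\epsilon\delta$ would become $\epsilon\delta^{3/4}$, and no value of $\delta$ would work.

\subsection{PROOF OF THEOREM \ref{second}}
Let $\delta\le\delta_0$, $\delta'\in[\delta/2,\delta]$ and $\epsilon=\delta^{7/8}$. For both $\delta$ and $\delta'$, the right hand side of \eqref{eq:twoscale} is at most $K\epsilon^2\delta^{1/8}$. Omitting the argument $(X,t)$, we get
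\[
\big|\E[(\Gamma^\delta-\Gamma^{\delta'})\xi\cdot\xi]\big|\le K\delta^{1/8}\qquad\text{for all }\xi\in\cN(X).
\]
We choose $\xi=\frac12\zeta\mathbf 1_Be$, where $e$ is a unit vector, $B\in\sigma(X)$, and $\zeta$ is a symmetric random sign independent of $X$. Taking for $B$ the sets on which $(\Gamma^\delta-\Gamma^{\delta'})e\cdot e$ is positive or negative, we bound this quantity in $L^1$. By polarization, $\E|\Gamma^\delta-\Gamma^{\delta'}|\le K\delta^{1/8}$.

Summing over dyadic scales shows that $\Gamma^\delta$ converges in $L^1$ as $\delta\to0$. The limit $\Gamma$ is again a function of $X$ determined by $(\cL_X,t)$, and
\begin{equation}\label{rate}
\E|\Gamma-\Gamma^\delta|\le K\delta^{1/8}.
\end{equation}
The choice $\delta=\delta_0$ gives $\E|\Gamma|\le K$.

To prove \eqref{expansion} we may suppose $\epsilon>0$, since $\cN(X)$ is symmetric. If $\delta:=\epsilon^{8/7}\le\delta_0$, the estimate follows from \eqref{eq:twoscale} and \eqref{rate}, because $\E[|\xi|^2|X]\le1$. Otherwise $\epsilon$ is bounded below, and it is enough to enlarge $K$.

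It remains to prove \eqref{gammaholder}. Put $d=\|X'-X\|+|t'-t|^{1/2}$. We may suppose that $0<d^{4/5}\le\delta_0$. In \eqref{gammadelta} we use, for both $(X,t)$ and $(X',t')$, one vector $N$ independent of $(X,X')$. Both conditional expectations can then be taken given $(X,X')$. By \eqref{holder}, the two points at which the gradient is evaluated differ in norm by at most $K(d+\delta d^{1/2})$. A second use of \eqref{holder} gives
\[
\E|\Gamma^\delta(X',t')-\Gamma^\delta(X,t)|\le K\delta^{-1/2}\big(d+\delta d^{1/2}\big)^{1/2}\le K\big((d/\delta)^{1/2}+d^{1/4}\big).
\]
We combine this with \eqref{rate} and choose $\delta=d^{4/5}$. This proves \eqref{gammaholder}. \qed

\section{MAIN RESULT}
\subsection{CLASSICAL SOLUTIONS}
We call $W:\cH\times[0,T]\to\R$ a \emph{classical solution} of \eqref{bellman} if the following conditions hold.
\begin{enumerate}
\item[(a)] $W$ is continuous and law invariant, and $W(\cdot,T)=F_T$.
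\item[(b)] On $\cH\times[0,T)$, the derivative $\partial W/\partial t$ and the Fr\'echet gradient $D_XW$ exist and are jointly continuous, and $\|D_XW(X,t)\|/(1+\|X\|)$ is bounded.
\item[(c)] At every point of $\cH\times[0,T)$, the limit \eqref{defsecond} exists for $Z=\sigma N$, where $N$ is a standard Gaussian vector independent of $X$, and equation \eqref{bellman} holds.
\end{enumerate}
The second order term is then jointly continuous as well, by the equation.

\subsection{BELLMAN EQUATION}
\begin{theorem}\label{main}
Assume \eqref{A1}--\eqref{A3}, and let $\sigma$ be any $n\times n$ matrix. The value function $V$ is the unique classical solution of \eqref{bellman}. Its second order term is
\begin{equation}\label{trace}
((D_X^2V(X,t)\sigma N,\sigma N))=\E\tr\Gamma(X,t).
\end{equation}
The function $\partial V/\partial t+F$ is locally H\"older continuous on $\cH\times[0,T)$. If $F$ does not depend on time, the same is true of $\partial V/\partial t$.
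\end{theorem}
\begin{proof}
\emph{Existence.} There is $\kappa>0$, depending only on $n$, such that $\kappa N\in\cN(X)$. Thus \eqref{trace} follows from \eqref{expansion}. Let $X\in\cH_0$ and $t<T$, and put $X_h=X+\sigma(w(t+h)-w(t))$. Identity \eqref{identity} with $v=0$ gives, as $h\downarrow0$,
\[
V(X,t)=V(X_h,t+h)+h\Big[F(X,t)-\frac1{2\lambda}\|D_XV(X,t)\|^2\Big]+o(h).
\]
Estimate \eqref{expansion} at the point $(X,t+h)$, with $\epsilon=\sqrt h/\kappa$, gives
\[
V(X_h,t+h)=V(X,t+h)+\frac h2\,\E\tr\Gamma(X,t+h)+O(h^{15/14}).
\]
In view of \eqref{gammaholder}, the function $V(X,\cdot)$ has the right derivative
\[
-\frac12\E\tr\Gamma(X,t)+\frac1{2\lambda}\|D_XV(X,t)\|^2-F(X,t).
\]
This expression is jointly continuous. A continuous function with a continuous right derivative is of class $C^1$, so $\partial V/\partial t$ exists and \eqref{bellman} holds. The other requirements in (a) and (b) come from Propositions \ref{exist} and \ref{grad}. The H\"older continuity comes from \eqref{holder}, \eqref{gammaholder} and Lemma \ref{basic}(iii).

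\emph{Uniqueness.} Let $W$ be a classical solution, let $X\in\cH_t$, and let $v$ be a continuous control. Fix $s\in[t,T)$ and put $X_h=X(s)+\sigma(w(s+h)-w(s))$. With all derivatives evaluated at $(X(s),s)$, condition (b) gives
\[
W(X(s+h),s+h)-W(X_h,s)=h\Big[\frac{\partial W}{\partial t}+((D_XW,v(s)))\Big]+o(h).
\]
Law invariance and condition (c) give
\[
W(X_h,s)-W(X(s),s)=\frac h2((D_X^2W\sigma N,\sigma N))+o(h).
\]
By the equation, $W(X(s),s)$ has the continuous right derivative $\frac1{2\lambda}\|D_XW\|^2+((D_XW,v))-F$. We integrate up to $T$ and complete the square:
\begin{equation}\label{verif}
J_{X,t}(v)=W(X,t)+\frac1{2\lambda}\int_t^T\|D_XW(X(s),s)+\lambda v(s)\|^2ds.
\end{equation}
Any control $v$ is the limit in $L^2$ of the continuous controls $s\mapsto\frac1h\int_{\max(t,s-h)}^sv(r)\,dr$. By dominated convergence, \eqref{verif} holds for all controls. In particular $W\le V$.

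For the converse, fix $\eta>0$. Consider the pairs $(t',v)$, where $v$ is a control on $[t,t']$ such that
\[
\|D_XW(X(s),s)+\lambda v(s)\|\le\eta\qquad\text{for a.e. }s\in[t,t'],
\]
and order them by extension. By (b) and Gronwall's lemma, all these controls are bounded by one constant. Hence every chain has an upper bound, and there is a maximal pair $(t',v)$.

If $t'<T$, we could prolong $v$ for a short time by the constant $-D_XW(X(t'),t')/\lambda$. Indeed, this constant belongs to $\cH_{t'}$ by Lemma \ref{basic}(i), and the inequality persists by the continuity of $D_XW$. So $t'=T$, and \eqref{verif} gives $V(X,t)\le W(X,t)+T\eta^2/(2\lambda)$. We conclude by letting $\eta\to0$.
\end{proof}

\section{INTERPRETATION AND EXAMPLES}
\subsection{THE EQUATION ON THE SPACE OF MEASURES}
In terms of laws, Theorem \ref{main} states that, for every $m\in\mathcal P_2(\R^n)$ and $t<T$,
\[
\frac{\partial V}{\partial t}(m,t)+\frac12\int\tr\Gamma(m,t)(x)\,m(dx)-\frac1{2\lambda}\int|\partial_mV(m,t)(x)|^2\,m(dx)+F(m,t)=0.
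\]
For smooth functionals, the rules of correspondence of \cite{BGY} identify $\Gamma$ with $\sigma^*D_x\partial_mV\sigma$. This identification survives in the following form.

\begin{prop}\label{corresp}
Assume \eqref{A1}--\eqref{A3}. If $t<T$ and $m$ has a smooth positive density $p$, then $\Gamma(m,t)$ is the symmetric part of $\sigma^*D_x\partial_mV(m,t)\sigma$ in the sense of distributions.
\end{prop}
Random variables with such laws are dense in $\cH$. By \eqref{gammaholder}, $\Gamma$ is therefore the unique continuous extension of the usual coefficient.
\begin{proof}
Let $\cL_X=m$, $e\in\R^n$, $k=\sigma e$ and $\varphi\in C_c^\infty(\R^n)$. Let $\zeta$ be a symmetric random sign independent of $X$, and put $X_\epsilon=X+\epsilon\zeta\varphi(X)k$. For small $|\epsilon|$, the map $x\mapsto x+\epsilon\varphi(x)k$ is a diffeomorphism, equal to the identity outside the support of $\varphi$. It pushes a smooth signed density $f$ forward to a density
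\[
f^\epsilon=f-\epsilon\,k\cdot D_x(\varphi f)+O(\epsilon^2),
\]
uniformly on $\R^n$. Consequently $\E[\zeta\varphi(X)|X_\epsilon]=\epsilon\psi_\epsilon(X_\epsilon)$, where
\[
\psi_\epsilon=\frac{(\varphi p)^\epsilon-(\varphi p)^{-\epsilon}}{\epsilon\,(p^\epsilon+p^{-\epsilon})}\longrightarrow-\frac{k\cdot D_x(\varphi^2p)}{p}\qquad\text{uniformly as }\epsilon\to0.
\]
The gradient $D_XV(X_\epsilon,t)$ is $\sigma(X_\epsilon)$-measurable and tends to $D_XV(X,t)$. Therefore
\[
\frac1\epsilon\frac{d}{d\epsilon}V(X_\epsilon,t)=\E\big[k\cdot D_XV(X_\epsilon,t)\,\psi_\epsilon(X_\epsilon)\big]\longrightarrow-\int\big(k\cdot\partial_mV(m,t)\big)\,k\cdot D_x(\varphi^2p)\,dx.
\]
By \eqref{expansion}, this limit equals $\int(\Gamma(m,t)e\cdot e)\,\varphi^2p\,dx$. Every test function has the form $\varphi_1\varphi_2p$ with $\varphi_1,\varphi_2\in C_c^\infty$, so the claim follows by polarization in $\varphi$ and in $e$.
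\end{proof}

\subsection{THE ROLE OF THE RESTRICTIONS}
Consider the scalar problem of minimizing $\int_0^{T-t}(\frac\lambda2\dot x^2+|x|)\,ds$ with $x(0)=x_0$. Suppose that $s_0:=\sqrt{2\lambda|x_0|}\le T-t$. The path $x(s)=\operatorname{sign}(x_0)(s_0-s)_+^2/(2\lambda)$ satisfies $\lambda\ddot x\in\partial|x|$ and $\dot x(T-t)=0$. By convexity it is optimal, and its cost is $\frac23\sqrt{2\lambda}\,|x_0|^{3/2}$. In the following examples, $e$ is a unit vector.

\emph{Directions which are not centered.} Take $F(X)=|e\cdot\E X|$, $F_T=0$ and any $\sigma$. When $|e\cdot\E X|$ is small, $V(X,t)=\frac23\sqrt{2\lambda}\,|e\cdot\E X|^{3/2}$. At $X=0$ there is no second derivative in the constant direction $e$, and the exponent $1/2$ in \eqref{holder} is optimal. In particular $D_XV$ is not differentiable, so the results of \cite{BGY} on the master equation do not extend to our assumptions.

\emph{Directions outside the range of $\sigma$.} Suppose that $\sigma^*e=0$, and take $F(X)=\E|e\cdot X|$ and $F_T=0$. The problem can be solved path by path. For a symmetric random sign $\zeta$ and small $\epsilon$, we find $V(\epsilon\zeta e,t)=\frac23\sqrt{2\lambda}\,|\epsilon|^{3/2}$. At $X=0$ there is no second derivative in the bounded centered direction $\zeta e$.

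\emph{Costs which are not semiconvex.} Take $F=0$ and $F_T(X)=-|e\cdot\E X|$. Then $V(X,t)=-|e\cdot\E X|-(T-t)/(2\lambda)$, which is not differentiable, whatever $\sigma$ may be.

\subsection{A LIMIT TO THE GAIN OF REGULARITY}
\begin{prop}\label{limit}
Let $n=2$, $\sigma=I$, $\lambda=1$, $F_T=0$ and $F(X)=\max_{i=1,2}(\E|X^i|^2)^{1/2}$. There is $c_0>0$ such that, for $i=1,2$ and all small $\epsilon>0$,
\[
V(\sqrt2\,\epsilon N^ie_i,0)-V(\epsilon N,0)\ge c_0\,\epsilon^{12/5},
\]
where $e_1,e_2$ is the canonical basis. Consequently the exponent $2+1/7$ in \eqref{expansion} cannot be replaced by any number larger than $2+2/5$.
\end{prop}
\begin{proof}
The cost $F$ is convex and $1$-Lipschitz, so our assumptions hold. By \eqref{expansion} at $(X,t)=(0,0)$, the second order term of the left hand side is $\frac{\epsilon^2}2(2\Gamma_{ii}-\tr\Gamma)$. It is nonpositive for one of the two indices, so the last assertion follows from the inequality. We prove the inequality for $i=1$, the other case being identical. Below, $c_0$ denotes positive constants independent of $\epsilon$.

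Let $u$ and $Y$ be the optimal control and state starting from $\sqrt2\,\epsilon N^1e_1$. Perturbing $u$ in the direction $-u\mathbf 1_E$, where $E\subset[0,T]$, gives $\int_E\|u\|^2ds\le T\int_E\|u\|\,ds$. Hence $\|u(s)\|\le T$ a.e.

Put $y_j(s)=\E|Y^j(s)|^2$. For $0\le h\le s$ we have $\sqrt{y_j(s)}\ge\sqrt h-Th$, by considering the increment on $[s-h,s]$. Thus $c_0s\le y_j(s)\le C(\epsilon^2+s)$. By It\^o's formula,
\[
\dot y_j=1+b_jy_j,\qquad b_j:=\frac{2\E[Y^ju^j]}{y_j},\qquad\E|u^j|^2\ge\frac14b_j^2y_j,\qquad|b_j(s)|\le\frac C{\sqrt s}.
\]
We introduce
\[
\bar y=\frac{y_1+y_2}{2},\qquad\bar b=\frac{b_1y_1+b_2y_2}{y_1+y_2},\qquad q=\frac{y_1y_2}{y_1+y_2},\qquad z=y_1-y_2,\qquad g=2q(b_1-b_2).
\]
Then $\dot{\bar y}=1+\bar b\bar y$ with $\bar y(0)=\epsilon^2$, and $\dot z=\bar bz+g$ with $z(0)=2\epsilon^2$.

Starting from $\epsilon N$, we use the linear feedback $x\mapsto\frac12\bar b(s)x$. Each coordinate of the resulting state has second moment $\bar y$. Comparing the two costs, we obtain
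\[
V(\sqrt2\,\epsilon N^1e_1,0)-V(\epsilon N,0)\ge\int_0^T\Big[\frac{g^2}{32q}+\sqrt{\bar y+|z|/2}-\sqrt{\bar y}\,\Big]ds.
\]
Let $\theta=\epsilon^{4/5}$. On $[0,\theta]$ the functions $y_1$, $y_2$ and $q$ are at most $C\theta$, so the integral is at least
\[
c_0\int_0^\theta\Big[\frac{g^2}{\theta}+\frac{|z|}{\sqrt\theta}\Big]ds.
\]
For small $\epsilon$ we have $\int_0^\theta|\bar b|\,ds\le\log2$. If $\int_0^\theta|g|\,ds\le\epsilon^2/2$, the equation for $z$ gives $z\ge\epsilon^2/2$ on $[0,\theta]$, and the second term contributes at least $c_0\epsilon^2\theta^{1/2}$. Otherwise the first term contributes at least $c_0\epsilon^4\theta^{-2}$, by the Cauchy--Schwarz inequality. Both quantities equal $c_0\epsilon^{12/5}$.
\end{proof}

\appendix
\section{Proofs for Section \ref{sec:formalism}}\label{appA}
\subsection{Proof of Lemma \ref{basic}}
Let $X,Z\in\cH$ with $\E[Z|X]=0$. Let $Z_1,Z_2,\dots$ be conditionally independent given $X$, each with the conditional law of $Z$. These variables are orthogonal and have equal norms, so their averages $\bar Z_k$ tend to $0$ in $\cH$.

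(i) By law invariance, $((D_XG(X),Z_j))=((D_XG(X),Z))$ for each $j$. Averaging shows that this number is $0$. Since $Z$ is arbitrary, $D_XG(X)=g(X)$ for some $g\in L^2(\cL_X;\R^n)$. For $\varphi\in L^2(\cL_X;\R^n)$, the integral $\int g\cdot\varphi\,d\cL_X$ is the derivative of $G(X+r\varphi(X))$ at $r=0$. Hence $g$ depends only on $\cL_X$.

(ii) Take $X=\bar Y$ and $Z=Y-\bar Y$. The convex functional $\tilde G=G+\frac c2\|\cdot\|^2$ satisfies $\tilde G(X+\bar Z_k)\le\tilde G(Y)$. In the limit, $\tilde G(\bar Y)\le\tilde G(Y)$. This is the claim, because $\|Y\|^2-\|\bar Y\|^2=\|Y-\bar Y\|^2$.

(iii) A convex function bounded in absolute value by $M$ on a ball of radius $2r$ is $2M/r$-Lipschitz on the concentric ball of radius $r$. We apply this to $\tilde G$, with center $0$ and $r=1+\|X\|+\|Y\|$. \qed

\subsection{Proof of Lemma \ref{coupling}}
If $\rho^2\ge1/2$, we take $N'=N$. Suppose that $\rho^2<1/2$, and condition on $X=x$. Let $\nu$ be the conditional law of $\xi$. It is centered, its covariance satisfies $\tr\Sigma\le1$, and $\int\exp(|z|^2)\,d\nu\le2$. Let $\nu'$ be the centered Gaussian law with covariance $\Sigma$, and let $\gamma$ be the standard Gaussian law.

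Let $\mu$ be the conditional law of $N+\rho\xi$, and let $\mu'$ be the centered Gaussian law with covariance $I+\rho^2\Sigma$. Their densities with respect to $\gamma$ are
\[
\ell(y)=\int\exp\Big(\rho z\cdot y-\frac{\rho^2}2|z|^2\Big)\nu(dz),\qquad\ell'(y)=\int\exp\Big(\rho z\cdot y-\frac{\rho^2}2|z|^2\Big)\nu'(dz).
\]
Jensen's inequality gives $\ell'\ge\exp(-1/4)$. A Gaussian integration gives
\[
\int(\ell-\ell')^2d\gamma=\iint\exp(\rho^2z\cdot z')\,(\nu-\nu')(dz)\,(\nu-\nu')(dz').
\]
The laws $\nu$ and $\nu'$ have the same moments up to order two, so the Taylor polynomial of degree two of the exponential contributes nothing. The remainder is at most $\rho^6|z|^3|z'|^3\exp((|z|^2+|z'|^2)/4)$ in absolute value. Therefore
\[
\int(\ell-\ell')^2d\gamma\le\rho^6\Big(\int|z|^3\exp(|z|^2/4)\,(\nu+\nu')(dz)\Big)^2\le C\rho^6.
\]

Talagrand's inequality \cite{Tal} states that $W_2^2(\cdot,\gamma)\le2H(\cdot|\gamma)$, where $H$ is the relative entropy. The covariance of $\mu'$ is at most $2I$, so a linear change of variables gives
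\[
W_2^2(\mu,\mu')\le4H(\mu|\mu')\le4\int\frac{(\ell-\ell')^2}{\ell'}\,d\gamma\le C\rho^6.
\]

Optimal couplings can be chosen as measurable functions of their marginals \cite[Corollary 5.22]{Vil}. Hence there is a random variable $M$, with conditional law $\mu'$ given $X$, such that $\|N+\rho\xi-M\|\le C\rho^3$. The vector $N'=(I+\rho^2\Sigma)^{-1/2}M$ is standard Gaussian and independent of $X$. Since $|(I+\rho^2\Sigma)^{1/2}-I-\frac{\rho^2}2\Sigma|\le C\rho^4$, the second estimate of the lemma follows. It implies the first. \qed

\section{Proofs for Section \ref{sec:control}}\label{appB}
\subsection{Proof of Proposition \ref{exist}}
If $(X,v)$ is changed by $(Z,\tilde v)$, the state is changed by $y(s)=Z+\int_t^s\tilde v\,dr$. For every $\eta>0$,
\[
\|y(s)\|^2\le(1+\eta)(s-t)\|\tilde v\|_{L^2}^2+(1+\eta^{-1})\|Z\|^2.
\]
By \eqref{A2} and \eqref{A3}, if $\eta$ is small enough,
\begin{align*}
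J_{X+Z,t}(v+\tilde v)+J_{X-Z,t}(v-\tilde v)-2J_{X,t}(v)&\ge\lambda\|\tilde v\|_{L^2}^2-c'\int_t^T\|y(s)\|^2ds-c_T'\|y(T)\|^2\\
&\ge\frac{\lambda_T}2\|\tilde v\|_{L^2}^2-C\|Z\|^2.
\end{align*}
Thus the continuous function $J_{X,t}(v)+\frac C2\|X\|^2-\frac{\lambda_T}4\|v\|_{L^2}^2$ is jointly convex in $(X,v)$. It follows that $J_{X,t}$ has a unique minimizer $u$, and that $V(\cdot,t)$ is $C$-semiconvex on $\cH_t$.

By Lemma \ref{basic}(iii), $J_{X,t}$ is Lipschitz near $v=0$ with constant $C(1+\|X\|)$. Convexity then gives
\[
J_{X,t}(v)\ge J_{X,t}(0)-C(1+\|X\|)\|v\|_{L^2}+\frac{\lambda_T}4\|v\|_{L^2}^2.
\]
Since $|J_{X,t}(0)|\le C(1+\|X\|^2)$, the bounds on $u$ and $V$ follow.

Given a control $v$, put $\bar v(s)=\E[v(s)|\cW_{X,t}^T]$. The increments of $w$ after time $s$ are independent of $\cF^s$, so $\bar v(s)=\E[v(s)|\cW_{X,t}^s]$. The state of $\bar v$ is $\E[X(s)|\cW_{X,t}^T]$, and its distance from $X(s)$ is at most $\sqrt{s-t}\,\|v-\bar v\|_{L^2}$. By Lemma \ref{basic}(ii),
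\[
J_{X,t}(v)\ge J_{X,t}(\bar v)+\frac{\lambda_T}2\|v-\bar v\|_{L^2}^2.
\]
Hence $u$ is adapted to $\cW_{X,t}^s$.

Let $X'\in\cH_t$ have the same law as $X$. Both variables are independent of the path $w(\cdot)-w(t)$ on $[t,T]$. Replacing $X$ by $X'$ in a function of $(X,w(\cdot)-w(t))$ therefore preserves joint laws and adaptedness. This turns $u$ into a control for $X'$ with the same cost. By symmetry, $V(X',t)=V(X,t)$. The growth bound and the semiconvexity pass to $\cH$ by taking copies.

By Lemma \ref{basic}(iii), $V(\cdot,t)$ is Lipschitz on bounded sets, uniformly in $t\in[0,T]$. For both $v=0$ and $v=u$ we have $\|X(t+h)-X\|\le C(1+\|X\|)\sqrt h$. Using these two controls in \eqref{dpp} gives
\[
|V(X,t)-V(X,t+h)|\le C(1+\|X\|^2)\sqrt h.
\]
Thus $V$ is continuous. \qed

\section{Proofs for Section \ref{sec:first}}\label{appC}
\subsection{Proof of Proposition \ref{grad}}
Let $X,Z\in\cH_0$ with $\|X\|\le R$ and $0<\|Z\|\le\min(1,\tau^2)$, and put $\theta=\|Z\|^{1/2}$. Let $u$ and $Y$ be the optimal control and state for $(X,t)$. Starting from $X\pm Z$, we use the controls $u\mp\theta^{-1}Z\mathbf 1_{[t,t+\theta]}$. The corresponding states stay within $\|Z\|$ of $Y$, and they coincide with $Y$ after time $t+\theta$. Hence
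\begin{equation}\label{semiconcave}
V(X+Z,t)+V(X-Z,t)-2V(X,t)\le\frac\lambda\theta\|Z\|^2+K\theta\|Z\|\le K\|Z\|^{3/2}.
\end{equation}
The resulting bound extends to $X,Z\in\cH$ by taking copies. It extends to all $Z$ in a bounded set by enlarging $K$.

By semiconvexity and continuity, there is $P\in\cH$ such that
\[
V(X+Z,t)-V(X,t)-((P,Z))\ge-C\|Z\|^2\qquad\text{for all }Z.
\]
We use this inequality for $-Z$ together with \eqref{semiconcave}, and find that its left hand side is at most $K\|Z\|^{3/2}$. This proves the differentiability and \eqref{taylor}. The linear growth of the gradient follows from Lemma \ref{basic}(iii).

Let $\mathcal R(X',X)$ be the remainder inside the absolute value in \eqref{taylor}. Then
\[
((D_XV(X,t)-D_XV(X',t),Z))=\mathcal R(X'+Z,X')-\mathcal R(X'+Z,X)+\mathcal R(X',X).
\]
Taking the supremum over $\|Z\|=\|X'-X\|$ gives \eqref{holder} for $t'=t$.

Finally let $t'=t+h>t$ and $X,Z\in\cH_0$. In \eqref{dpp} for the initial state $X+rZ$, with $r>0$ small, we use the control $u$ which is optimal for $X$. This gives
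\[
V(X+rZ,t)-V(X,t)\le Khr\|Z\|+V(Y(t')+rZ,t')-V(Y(t'),t').
\]
We divide by $r$ and let $r\to0$. Since $\|Y(t')-X\|\le K\sqrt h$, the case already proved yields
\[
((D_XV(X,t)-D_XV(X,t'),Z))\le Kh^{1/4}\|Z\|.
\]
By Lemma \ref{basic}(i), the choice $Z=D_XV(X,t)-D_XV(X,t')$ is allowed. This completes the proof of \eqref{holder}. \qed

\subsection{Proof of Proposition \ref{along}}
Fix $s\in[t,T)$, and put $P=D_XV(X(s),s)$ and $X_h=X(s)+\sigma(w(s+h)-w(s))$. Let $\tilde v$ be either the optimal control for $(X(s),s)$ or the constant control $-P/\lambda$, and let $Z=\int_s^{s+h}\tilde v\,dr$. In both cases $\|Z\|=O(\sqrt h)$, and on $[s,s+h]$ the state stays within $O(\sqrt h)$ of $X(s)$. By \eqref{holder} and the continuity of $F$, the expression to be minimized in \eqref{dpp} equals
\[
V(X_h,s+h)+hF(X(s),s)+\frac\lambda2\int_s^{s+h}\|\tilde v\|^2dr+((P,Z))+O(h^{1/4})\|Z\|+o(h).
\]
For the optimal control we use $\int_s^{s+h}\|\tilde v\|^2dr\ge\|Z\|^2/h$. The three terms which involve $\tilde v$ or $Z$ then have a sum of at least $-\frac h{2\lambda}(\|P\|+O(h^{1/4}))^2$. For the constant control their sum is $-\frac h{2\lambda}\|P\|^2+o(h)$. Consequently
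\[
V(X(s),s)=V(X_h,s+h)+h\Big[F(X(s),s)-\frac1{2\lambda}\|P\|^2\Big]+o(h).
\]
On the other hand, the continuity of $v$ and \eqref{holder} give
\[
V(X(s+h),s+h)=V(X_h,s+h)+h((P,v(s)))+o(h).
\]
The continuous function $s\mapsto V(X(s),s)$ therefore has the right derivative
\[
\frac1{2\lambda}\|P\|^2+((P,v(s)))-F(X(s),s),
\]
which is continuous in $s$. Integrating and completing the square gives \eqref{identity}. \qed

\begin{thebibliography}{99}
\bibitem{BGY} A. Bensoussan, P. J. Graber and S. C. P. Yam, \emph{Stochastic control on space of random variables}, arXiv preprint, March 2019.
\bibitem{BGY2} A. Bensoussan, P. J. Graber and S. C. P. Yam, \emph{Control on Hilbert spaces and application to some mean field type control problems}, arXiv:2005.10770.
\bibitem{BTY} A. Bensoussan, H. M. Tai and S. C. P. Yam, \emph{Mean field type control problems, some Hilbert-space-valued FBSDEs, and related equations}, arXiv preprint, 2023.
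\bibitem{CaSi} P. Cannarsa and C. Sinestrari, \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}, Birkh\"auser, 2004.
\bibitem{CDLL} P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions, \emph{The Master Equation and the Convergence Problem in Mean Field Games}, Princeton University Press, 2019.
\bibitem{CS} P. Cardaliaguet and P. E. Souganidis, \emph{Regularity of the value function and quantitative propagation of chaos for mean field control problems}, NoDEA Nonlinear Differential Equations Appl. 30 (2023).
\bibitem{CD} R. Carmona and F. Delarue, \emph{Probabilistic Theory of Mean Field Games with Applications I}, Springer, 2018.
\bibitem{CCD} J.-F. Chassagneux, D. Crisan and F. Delarue, \emph{A probabilistic approach to classical solutions of the master equation for large population equilibria}, Mem. Amer. Math. Soc. 280 (2022).
\bibitem{CNW} H.-B. Chen and J. Niles-Weed, \emph{Asymptotics of smoothed Wasserstein distances}, Potential Anal. 56 (2022).
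\bibitem{FS} H. F\"ollmer and A. Schied, \emph{Stochastic Finance: An Introduction in Discrete Time}, 4th ed., De Gruyter, 2016.
\bibitem{FP} N. Fournier and J. Printems, \emph{Absolute continuity for some one-dimensional processes}, Bernoulli 16 (2010).
\bibitem{GM} W. Gangbo and A. R. M\'esz\'aros, \emph{Global well-posedness of master equations for deterministic displacement convex potential mean field games}, Comm. Pure Appl. Math. 75 (2022); arXiv:2004.01660.
\bibitem{Huang} Z. Huang, \emph{Optimal control of mean-field FBSDEs and classical solutions of the related generalized HJB equations}, arXiv:2610.18015.
\bibitem{PW} H. Pham and X. Wei, \emph{Bellman equation and viscosity solutions for mean-field stochastic control problem}, ESAIM Control Optim. Calc. Var. 24 (2018).
\bibitem{Tal} M. Talagrand, \emph{Transportation cost for Gaussian and other product measures}, Geom. Funct. Anal. 6 (1996).
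\bibitem{Vil} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.
\bibitem{ZTZ} J. Zhou, N. Touzi and J. Zhang, \emph{Viscosity solutions for HJB equations on the process space}, arXiv:2401.04920.
\end{thebibliography}

\end{document}
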